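# Exact Learning Curves and Efficient Optimization for the 0–1 Loss over High-Dimensional Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The most basic rule for learning a linear classifier selects a halfspace with the fewest training mistakes. Its error rates are classical, but in high dimension they have been known only up to constant or logarithmic factors. We determine them exactly for $n$ Gaussian samples in dimension $d$, when $d\to\infty$ and $n/d\to\infty$.

We first compute the local Rademacher complexity of halfspaces at every angular scale $\theta\gg d/n$. The global complexity is $(2.1813\ldots+o(1))\sqrt{d/n}$, with a closed-form constant. We then obtain the exact training and test errors of empirical risk minimization under Tsybakov-type noise, including the constant in the cube-root law for the maximum score estimator. Finally, we give a polynomial-time algorithm that attains the minimum training error to leading order, both for random labels and in the cube-root regime.

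## 1 Introduction

Minimizing the number of misclassified samples over halfspaces is the standard example of empirical risk minimization (ERM). The objective is piecewise constant, and optimizing it is NP-hard in the worst case [JP78]. The tools that give sharp high-dimensional asymptotics for convex or smooth losses do not apply to it. We study the following question.

> **Q.** *What are the exact training and test errors of the minimum-error halfspace in high dimension, and can an efficient algorithm reach the same training error?*

Two examples illustrate the problem and what was known about it.

1. **Random labels.** The minimum training error is $1/2$ minus half the Rademacher complexity of halfspaces. Computing it is a problem of Gardner and Derrida [GD88]. Their replica symmetric solution is unstable, and later non-rigorous work led to a continuous replica symmetry breaking ansatz [MEZ93, GR00]. Vapnik–Chervonenkis (VC) theory gives the order $\sqrt{d/n}$ but not the constant. The same gap occurs for the Kolmogorov distance in projection pursuit [BKN18].

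2. **Logistic labels.** Let $\mathbb P(y=1\mid x)=(1+e^{-\beta\langle w_*,x\rangle})^{-1}$. ERM is then Manski's maximum score estimator [Man75], which has a cube-root limit law in fixed dimension [KP90]. In growing dimension, risk bounds are known up to constants or logarithms [MN06, BL13, MBR21]. Learning curves have also been studied by replica approximations [UK96].

We show that the minimum training error in the first example is $\frac12-(1.0906\ldots+o(1))\sqrt{d/n}$. In the second, the angle between the minimizer and $w_*$ is
$$(1+o(1))\Big(\frac{3\sqrt6\,d}{\beta^2n}\Big)^{1/3}.$$
To our knowledge, neither constant was previously known.

### 1.1 Technical setting: Noisy halfspaces

**Assumption 1.** The pairs $(x_i,y_i)_{i\le n}$ are i.i.d., with $x_i\sim\mathsf N(0,I_d)$ and $y_i\in\{\pm1\}$. Moreover $\mathbb E[y_i\mid x_i]=\eta_n(\langle w_*,x_i\rangle)$ for a unit vector $w_*$ and a measurable $\eta_n:\mathbb R\to[-1,1]$.

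For a unit vector $w$, the training and test errors are
$$\hat L(w)=\frac1n\sum_{i=1}^n\mathbf 1\{y_i\ne\operatorname{sgn}\langle w,x_i\rangle\},\qquad L(w)=\mathbb E\hat L(w).$$
Let $S_\theta$ be the set of unit vectors at angle $\theta$ from $w_*$. On $S_\theta$, the excess risk $L(w)-L(w_*)$ is a constant $\mathcal E(\theta)$. Define the centered empirical process
$$D(w)=\sum_{i=1}^n y_i\big(\operatorname{sgn}\langle w,x_i\rangle-\operatorname{sgn}\langle w_*,x_i\rangle\big)+2n\big(L(w)-L(w_*)\big).$$
Then
$$\hat L(w_*)-\hat L(w)=\frac{D(w)}{2n}-\mathcal E(\theta),\qquad w\in S_\theta.\tag{1}$$
For random labels, $n^{-1}\mathbb E\sup_{S_\theta}D$ is the Rademacher complexity localized at angle $\theta$.

### 1.2 General approach

**Upper bound.** We compare $D$ on $S_\theta$ with a spherical spin glass by Lindeberg's method [Cha05], and apply the Parisi formula [CS17]. A reduction of this type was used for large-degree random graphs in [DMS17].

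**Lower bound.** We build a halfspace from orthogonal increments, following [Sub21, Mon21, AMS21, Sel24]. The two bounds match because of a concavity property of the arcsine kernel, which holds exactly on the range of overlaps that we need (Lemma 6).

The closest earlier work is that of Montanari and Zhou [MZ26]. For continuous losses and weak signals, they identify the large-$n/d$ landscape with a spherical spin glass and conjecture a Parisi formula for its optimum. They also show that two-stage message passing attains a value of the form (6) below. We use the same identification and the same two-stage form. Huang, Sellke and Sun [HSS26] determine thresholds for Lipschitz algorithms with continuous activations at fixed $n/d$. In our setting the loss is discontinuous, the relevant angles can tend to zero, and we identify the true optimum. The Gaussian field that appears at small angles belongs to a family studied by the replica method in [FS07].

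### 1.3 Organization and notation

Sections 2 and 3 state the statistical and algorithmic results. Section 4 solves the variational problem, and Sections 5–8 prove the theorems. Two empirical process estimates are proved in the appendix.

All limits are along sequences with $n,d\to\infty$. For random quantities, $U\sim V$ means $U/V\to1$ in probability. We set $\operatorname{sgn}(0)=1$, write $X$ for the matrix with rows $x_i$, and write $\odot$ for the entrywise product. The letter $G$ denotes a standard Gaussian variable, and $\Phi$ its distribution function. Constants $C,c$ do not depend on $n,d$.

## 2 Main results (I): Training and test errors

For $\theta\in(0,\pi/2]$, let $\psi\in(0,\pi/4]$ be the unique solution of $\cos2\psi=\cos^2\theta\,\cos\psi$, and define
$$\kappa(\theta)=\sqrt{\frac2\pi}\left(\sqrt{\tan\psi}+\int_0^\psi\sqrt{\cot u}\,du\right).\tag{2}$$
As $\theta\to0$ we have $\psi/\theta\to\sqrt{2/3}$. The two endpoint constants are
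$$\kappa_0:=\lim_{\theta\to0}\frac{\kappa(\theta)}{\sqrt\theta}=\Big(\frac{6\sqrt6}{\pi}\Big)^{1/2},\qquad \kappa_*:=\kappa\Big(\frac\pi2\Big)=\sqrt{\frac2\pi}+\frac{\pi+2\log(1+\sqrt2)}{2\sqrt\pi}=2.1813\ldots$$

**Theorem 1 (Local complexity).** *Under Assumption 1, let $\theta\in(0,\pi/2]$ depend on $n$ in such a way that $n\theta/d\to\infty$. Then*
$$\frac{\sup_{w\in S_\theta}D(w)}{\kappa(\theta)\sqrt{nd}}\to1\quad\text{in }L^1.$$

**Corollary 2 (Sharp uniform law).** *Let $n/d\to\infty$.*

*(a) For uniformly random labels, $\frac12-\min_w\hat L(w)\sim\frac{\kappa_*}2\sqrt{d/n}$.*

*(b) The largest deviation over all affine halfspaces satisfies*
$$\sup_{\|w\|=1,\ b\in\mathbb R}\Big|\frac1n\sum_{i=1}^n\mathbf 1\{\langle w,x_i\rangle\le b\}-\Phi(b)\Big|\sim\frac{\kappa_*}{2}\sqrt{\frac dn}.$$

We next allow informative labels.

**Assumption 2.** We have $\eta_n=h\eta$, where $h\in(0,1]$ may depend on $n$. The function $\eta:\mathbb R\to[-1,1]$ is fixed, odd and nondecreasing, and $\eta(t)/t^\gamma\to a>0$ as $t\downarrow0$, for some $\gamma\ge0$. Further, $nh^2/d\to\infty$, and $h\to0$ if $\gamma=0$.

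Let $R$ be the norm of a standard Gaussian vector in $\mathbb R^2$, and set
$$A=a\,\mathbb E[R^\gamma],\qquad\theta_n=\Big(\frac{3\sqrt6\,\pi}{8A^2}\cdot\frac{d}{nh^2}\Big)^{\frac1{1+2\gamma}},\qquad\Delta_n=\frac{hA\,\theta_n^{1+\gamma}}{\pi(1+\gamma)}.$$

**Theorem 3 (Learning curve).** *Under Assumptions 1 and 2, any minimizer $\hat w$ of $\hat L$ satisfies*
$$\angle(\hat w,w_*)\sim\theta_n,\qquad L(\hat w)-L(w_*)\sim\Delta_n,\qquad\hat L(w_*)-\hat L(\hat w)\sim(1+2\gamma)\Delta_n.$$

**Remark.** Logistic and probit labels have $\gamma=h=1$. In that case ERM gains three times as much on the training set as it loses on the test set. Flipping each label of a halfspace with probability $(1-h)/2$ corresponds to $\gamma=0$. Then $\hat w$ disagrees with $w_*$ on a set of measure $\sim\frac{3\sqrt6}{8}\frac{d}{nh^2}$. By a linear change of variables, the results of this section extend to any nondegenerate Gaussian covariance.

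## 3 Main results (II): Polynomial-time optimization

### 3.1 The algorithm

The parameters are a unit vector $w_0$ (the center), an angle $\theta$, and a partition $\mathbf t=(0=t_0<\dots<t_J=1)$. Let
$$\Psi_j(s)=\mathbb E\operatorname{sgn}\big(s+\sqrt{1-t_j}\,G\big).$$
Write $\mathrm{GS}(v;v_1,\dots,v_k)$ for the normalized component of $v$ orthogonal to $v_1,\dots,v_k$. If that component vanishes, choose an orthogonal unit vector by a fixed rule.

Start from $m_0=(\cot\theta)\,w_0$ and, for $j=0,\dots,J-1$, set
$$\begin{aligned}u_j&=y\odot\Psi_j'(Xm_j),&\hat u_j&=\mathrm{GS}(u_j;\hat u_0,\dots,\hat u_{j-1}),\\ e_{j+1}&=\mathrm{GS}(X^{\mathsf T}\hat u_j;w_0,e_1,\dots,e_j),\qquad&m_{j+1}&=m_j+\sqrt{t_{j+1}-t_j}\;e_{j+1}.\end{aligned}\tag{3}$$
The output $w_{\rm out}=(\sin\theta)\,m_J$ is a unit vector at angle $\theta$ from $w_0$. For fixed $\mathbf t$, a run takes $O(nd)$ operations. When several runs are made, we keep the output with the smallest training error.

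### 3.2 Optimality

**Theorem 4.** *For every $\varepsilon>0$ there is a finite set of partitions such that, when (3) is run with each of them, the following statements hold with probability at least $1-\varepsilon$ for all large $n$.*

*(a) In the setting of Theorem 1, the center $w_0=w_*$ gives*
$$\hat L(w_{\rm out})\le\min_{S_\theta}\hat L+\varepsilon\sqrt{\theta d/n}.$$

*(b) For random labels and $n/d\to\infty$, any deterministic center and $\theta=\pi/2$ give*
$$\hat L(w_{\rm out})\le\min_w\hat L(w)+\varepsilon\sqrt{d/n}.$$

*(c) Under Assumptions 1 and 2 with $\gamma>1/2$, take $w_0=X^{\mathsf T}y/\|X^{\mathsf T}y\|$ and try every $\theta\in\{1/n,2/n,\dots,1\}$. Then*
$$\hat L(w_{\rm out})\le\min_w\hat L(w)+\varepsilon\Delta_n.$$

The algorithms in (b) and (c) use only the data. For comparison, $w_*$ itself misses the minimum in (c) by $\sim(1+2\gamma)\Delta_n$.

**Remark (Scope).** We do not treat a fixed ratio $n/d$, or $\gamma=0$ with $h$ fixed. In both cases $n\theta/d$ stays bounded at the relevant scale. For $\gamma\le1/2$ we determine the learning curve, but leave the analogue of (c) open.

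## 4 The variational problem

A *mixture* is a power series $\zeta(t)=\sum_{p\ge1}c_pt^p$ with $c_p\ge0$ and $\zeta(1)<\infty$. Let $H_\zeta$ be the centered Gaussian process on $\mathbb S^{d-1}$ with covariance $\zeta(\langle v,v'\rangle)$. We use the zero-temperature Parisi formula.

**Theorem 5** ([CS17, Theorem 1]; see [HS23, Theorem 2.1] for this form). *For a polynomial mixture $\zeta$,*
$$\lim_{d\to\infty}\frac{\mathbb E\max H_\zeta}{\sqrt d}=\inf_\Gamma\frac12\Big\{\zeta'(0)\Gamma(0)+\int_0^1\Big(\zeta''\Gamma+\frac1\Gamma\Big)dt\Big\},$$
*where $\Gamma$ ranges over positive, nonincreasing, concave Lipschitz functions on $[0,1]$.*

Let $\mathscr G$ be the set of continuous, nonincreasing, concave $\Gamma$ with $\Gamma(0)>\Gamma(1)=0$. Each is a uniform limit from above of functions allowed in Theorem 5. Integrating by parts, we get for polynomial $\zeta$ and $\Gamma\in\mathscr G$ that
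$$\lim_{d\to\infty}\frac{\mathbb E\max H_\zeta}{\sqrt d}\le\mathsf P(\Gamma;\zeta):=\frac12\int_0^1\Big(|\Gamma'|\,\zeta'+\frac1\Gamma\Big)dt.\tag{4}$$
The functional $\mathsf P$ is defined for every mixture and is monotone in $\zeta'$.

The algorithm will be described by a second functional. With the convention $\zeta'(t_{-1})=0$, let
$$\mathsf S(\mathbf t;\zeta)=\sum_{j=0}^{J-1}\sqrt{(t_{j+1}-t_j)\big(\zeta'(t_j)-\zeta'(t_{j-1})\big)}.$$

Let $\xi(q)=\frac2\pi\arcsin q$, the correlation of the signs of two $q$-correlated Gaussians. Define the mixtures
$$\zeta_\theta(t)=\frac{\xi(\cos^2\theta+t\sin^2\theta)-\xi(\cos^2\theta)}{\theta},\qquad\zeta_0(t)=\frac{2\sqrt2}{\pi}\big(1-\sqrt{1-t}\big).\tag{5}$$
The map $\theta\mapsto\zeta_\theta$ is continuous on $[0,\pi/2]$ for the uniform norm on $[-1,1]$. For each $t\in[0,1)$, $\zeta_\theta'(t)$ is also continuous in $\theta$. Set $\bar\kappa(\theta)=\kappa(\theta)/\sqrt\theta$ and $\bar\kappa(0)=\kappa_0$.

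**Lemma 6.** *Let $\theta\in[0,\pi/2]$.*

*(a) There is $\Gamma_\theta\in\mathscr G$ with $\mathsf P(\Gamma_\theta;\zeta_\theta)=\bar\kappa(\theta)$.*

*(b) We have $\sup_{\mathbf t}\mathsf S(\mathbf t;\zeta_\theta)\ge\bar\kappa(\theta)$.*

*Proof.* Write $\zeta=\zeta_\theta$. We first find $t_*\in(0,1)$ such that $t_*\zeta''(t_*)=\zeta'(t_*)$, the function $(\zeta'')^{-1/2}$ is concave on $[t_*,1]$, and
$$\sqrt{t_*\zeta'(t_*)}+\int_{t_*}^1\sqrt{\zeta''(t)}\,dt=\bar\kappa(\theta).\tag{6}$$

For $\theta=0$, take $t_*=2/3$. Then $(\zeta'')^{-1/2}\propto(1-t)^{3/4}$ is concave, and the two terms in (6) are $\kappa_0/3$ and $2\kappa_0/3$.

For $\theta>0$, put $q=\cos^2\theta+t\sin^2\theta$. We have
$$\xi'(q)=\tfrac2\pi(1-q^2)^{-1/2},\qquad\xi''(q)=\tfrac2\pi\,q\,(1-q^2)^{-3/2}.$$
The equation for $t_*$ becomes $q(q-\cos^2\theta)=1-q^2$, whose positive root is $q_*=\cos\psi\ge1/\sqrt2$. The substitution $q=\cos u$ turns (6) into (2). Finally, $(\xi'')^{-1/2}$ is proportional to $\phi(q)=q^{-1/2}(1-q^2)^{3/4}$, and
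$$\phi''(q)=\frac{3\,(1-2q^2)}{4\,q^{5/2}(1-q^2)^{5/4}}.$$
This is nonpositive exactly when $q\ge1/\sqrt2$, which gives the required concavity.

(a) The function $\Gamma_\theta(t)=\zeta''(t\vee t_*)^{-1/2}$ belongs to $\mathscr G$. Since $\zeta'\Gamma_\theta\to0$ as $t\to1$, integration by parts gives
$$\mathsf P(\Gamma_\theta;\zeta)=\frac12\Big(\zeta'(t_*)\Gamma_\theta(t_*)+\frac{t_*}{\Gamma_\theta(t_*)}\Big)+\int_{t_*}^1\sqrt{\zeta''}\,dt.$$
This equals the left side of (6).

(b) Let $c=\zeta''(t_*)$. The line $t\mapsto ct$ is tangent at $t_*$ to the increasing, strictly convex function $\zeta'$. Hence the recursion $t_{j+1}=\zeta'(t_j)/c$, $t_0=0$, increases strictly to $t_*$. Its first $K$ steps contribute $\sqrt c\,t_K$ to $\mathsf S$, and this tends to $\sqrt{t_*\zeta'(t_*)}$.

Complete the partition by a uniform mesh of $[t_K,1]$. As the mesh shrinks, the sum of the remaining terms has lower limit at least $\int_{t_*}^1\sqrt{\zeta''}$. ∎

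## 5 Gaussian comparison: Upper bound in Theorem 1

Let $B_\theta=\{w\in\mathbb S^{d-1}:\|w-w_*\|\le\theta\}$, so that $S_\theta\subseteq B_\theta$. The next estimate is proved in Appendix A.1. It contains no factor $\log(1/\theta)$, which allows us to work at all scales $\theta\gg d/n$.

**Lemma 7.** *If $d/n\le1/2$ and $d/n\le r\le\theta$, then*
$$\mathbb E\sup_{\substack{w,w'\in B_\theta\\ \|w-w'\|\le r}}|D(w)-D(w')|\le C\sqrt{nrd\log(e\theta/r)}+Cd\log^2(en\theta/d).$$
*In particular, $\mathbb E\sup_{B_\theta}|D|\le C\sqrt{n\theta d}$.*

**Proposition 8.** *Let $\zeta$ be a mixture, and let $\mathcal N\subset\mathbb S^{d-1}$ satisfy $\log|\mathcal N|=O(d)$. Let $s=s_n\le2$ satisfy $ns/d\to\infty$. Suppose $F_1,\dots,F_n$ are i.i.d. centered random functions on $\mathcal N$ with $|F_i|\le2$ and*
$$\max_{v,v'\in\mathcal N}\big|s^{-1}\mathbb E[F_1(v)F_1(v')]-\zeta(\langle v,v'\rangle)\big|\to0.$$
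*Then, for every $\Gamma\in\mathscr G$,*
$$\limsup\frac1{\sqrt{nsd}}\,\mathbb E\max_{\mathcal N}\sum_iF_i\le\mathsf P(\Gamma;\zeta).$$

*Proof.* Let $\tilde F_i$ be independent copies of $\sqrt s\,H_\zeta$. Fix $\beta>0$ and define
$$\lambda=\beta\sqrt{\frac d{ns}}\to0,\qquad\Lambda(f)=\frac1\lambda\log\sum_{v\in\mathcal N}e^{\lambda f(v)}.$$
Then $0\le\Lambda(f)-\max f\le C\sqrt{nsd}/\beta$.

Replace the $F_i$ by the $\tilde F_i$ one at a time. At a given step, let $f$ be the sum of the other $n-1$ terms, and let $\nu\propto e^{\lambda f}$ be the associated probability measure on $\mathcal N$. Each $F\in\{F_i,\tilde F_i\}$ is independent of $\nu$, and
$$\Lambda(f+F)-\Lambda(f)=K(\lambda)/\lambda,\qquad K(t)=\log\nu(e^{tF}).$$
In both cases $\mathbb EK'(0)=0$. The two values of $\mathbb EK''(0)=\mathbb E[\nu(F^2)-\nu(F)^2]$ differ by $o(s)$. By Jensen's inequality,
$$|K'''(t)|\le8\,\nu\big(|F|^3e^{tF}\big)\,e^{-t\nu(F)}.$$
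For $0\le t\le1$, the right side has expectation $O(s)$. For $F_i$ this follows from boundedness and $\mathbb EF_i^2=O(s)$. For $\tilde F_i$ it follows from Hölder's inequality.

Summing the Taylor expansions gives
$$\Big|\mathbb E\Lambda\Big(\sum F_i\Big)-\mathbb E\Lambda\Big(\sum\tilde F_i\Big)\Big|\le o(ns\lambda)+O(ns\lambda^2)=o(\sqrt{nsd}).$$
Letting $\beta\to\infty$, it remains to bound $d^{-1/2}\mathbb E\max_{\mathcal N}H_\zeta$.

Split $\zeta=\zeta_{\le p}+\zeta_{>p}$ by degree. By (4), the first part contributes at most $\mathsf P(\Gamma;\zeta)+o(1)$. The second contributes at most $(2\zeta_{>p}(1)\log|\mathcal N|/d)^{1/2}$, which vanishes as $p\to\infty$. ∎

We now consider the setting of Theorem 1. Passing to subsequences, we may assume $\theta\to\theta_\infty\in[0,\pi/2]$. Write $N=n\theta$.

Parametrize $S_\theta$ by $w=w_*\cos\theta+v\sin\theta$, where $v\perp w_*$ is a unit vector. Put $b_i=\cot\theta\,\langle w_*,x_i\rangle$ and
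$$F_i(v)=y_i\big[\operatorname{sgn}(b_i+\langle v,x_i\rangle)-\Psi_0(b_i)\big].$$
The component of $x_i$ orthogonal to $w_*$ is independent of $(b_i,y_i)$. Therefore $F_i$ is centered, with covariance $\theta\,\zeta_\theta(\langle v,v'\rangle)$. Moreover, $D(w)-\sum_iF_i(v)$ has mean zero and does not depend on $v$.

Apply Proposition 8 to a $\rho$-net of the vectors $v$, with $s=\theta$ and $\zeta=\zeta_{\theta_\infty}$. By Lemma 7 with $r=\rho\theta$, passing to the net costs at most $(C\sqrt{\rho\log(e/\rho)}+o(1))\sqrt{Nd}$. Letting $\rho\to0$ and using Lemma 6(a),
$$\limsup\frac{\mathbb E\sup_{S_\theta}D}{\sqrt{Nd}}\le\bar\kappa(\theta_\infty).\tag{7}$$

## 6 Incremental algorithm: Proof of Theorems 1 and 4(a)

We keep the assumptions $\theta\to\theta_\infty$ and $N/d\to\infty$.

**Proposition 9.** *For a fixed partition $\mathbf t$ and $w_0=w_*$,*
$$\liminf\frac{\mathbb ED(w_{\rm out})}{\sqrt{Nd}}\ge\mathsf S(\mathbf t;\zeta_{\theta_\infty}).$$

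*Proof.* **Conditional law of the iterates.** We use Gaussian conditioning, as in [Bol14]. Let $V_j=\operatorname{span}(w_*,e_1,\dots,e_j)$ and $U_j=\operatorname{span}(\hat u_0,\dots,\hat u_{j-1})$. Let $\mathcal F_j$ be generated by $y$, $Xw_*$, the vectors $Xe_l$ for $l\le j$, and the vectors $X^{\mathsf T}\hat u_l$ for $l<j$.

Each multiplication by $X$ or $X^{\mathsf T}$ uses a vector determined by earlier observations. By induction, given $\mathcal F_j$, the block of $X$ from $V_j^\perp$ to $U_j^\perp$ is standard Gaussian. Since $\hat u_j\in U_j^\perp$ is $\mathcal F_j$-measurable,
$$P_{V_j^\perp}X^{\mathsf T}\hat u_j=\chi_je_{j+1},$$
where $\chi_j^2$ is chi-squared with $d-1-j$ degrees of freedom and independent of $\mathcal F_j$.

For $l<j$ we have $X^{\mathsf T}\hat u_l\in V_j$, so $\langle\hat u_l,Xe_{j+1}\rangle=0$. Let $\Pi_j$ be the projection onto $U_{j+1}$. On an enlarged probability space,
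$$Xe_{j+1}=\chi_j\hat u_j+(I-\Pi_j)g_{j+1},\tag{8}$$
where $g_{j+1}\sim\mathsf N(0,I_n)$ is independent of $\mathcal F_j$, $\chi_j$ and $g_1,\dots,g_j$.

**The Gram matrix.** Put $s_j=Xm_0+\sum_{l=1}^j\sqrt{t_l-t_{l-1}}\,g_l$. By (8), $\|Xm_j-s_j\|=O_P(\sqrt d)$. For $j<J$ the function $\Psi_j'$ is Lipschitz, so
$$\|u_j-y\odot\Psi_j'(s_j)\|=O_P(\sqrt d)=o_P(\sqrt N).$$

The coordinates of $(s_j)_j$ are i.i.d. copies of $(b+W_{t_j})_j$, where $b\sim\mathsf N(0,\cot^2\theta)$ and $W$ is an independent Brownian motion. Let $\Psi(t,s)=\mathbb E\operatorname{sgn}(s+\sqrt{1-t}\,G)$. Both $\Psi(t,b+W_t)$ and $\partial_s\Psi(t,b+W_t)$ are martingales on $[0,1)$. The first has second moment $\xi(\cos^2\theta+t\sin^2\theta)$. By Itô's isometry, the second has second moment $\theta\zeta_\theta'(t)$.

Since the $\Psi_j'$ are bounded, Chebyshev's inequality gives
$$\langle u_j,u_l\rangle/N\to\zeta_{\theta_\infty}'(t_{j\wedge l})\quad\text{in probability},\qquad j,l<J.\tag{9}$$
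The limit matrix is positive definite, and its Cholesky factorization yields
$$\langle u_j,\hat u_j\rangle^2/N\to\zeta_{\theta_\infty}'(t_j)-\zeta_{\theta_\infty}'(t_{j-1}).\tag{10}$$

**The gain in one step.** Let $M_j=\sum_iy_i\Psi_j((Xm_j)_i)$. For any fixed $w\in S_\theta$ we have $\mathbb EM_0=n\,\mathbb E[y_1\operatorname{sgn}\langle w,x_1\rangle]$. Hence $\mathbb ED(w_{\rm out})=\mathbb EM_J-\mathbb EM_0$.

Given $\mathcal F_j$ and $\chi_j$, the $i$-th coordinate of (8) is Gaussian with mean $\chi_j\hat u_{j,i}$ and variance $1-(\Pi_j)_{ii}$. Replacing this variance by $1$ changes the law by at most $C(\Pi_j)_{ii}$ in total variation. Since $\operatorname{Tr}\Pi_j=j+1$ and $|\Psi_{j+1}|\le1$,
$$\begin{aligned}\mathbb E[M_{j+1}\mid\mathcal F_j,\chi_j]&=\sum_iy_i\Psi_j\Big((Xm_j)_i+\sqrt{t_{j+1}-t_j}\;\chi_j\hat u_{j,i}\Big)+O(1)\\&=M_j+\sqrt{t_{j+1}-t_j}\;\chi_j\langle u_j,\hat u_j\rangle+O(1+\chi_j^2).\end{aligned}$$
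The second line uses only that $\Psi_j''$ is bounded for $j<J$. It therefore also covers the last step, where $\Psi_J=\operatorname{sgn}$.

Now $\mathbb E\chi_j/\sqrt d\to1$ and $\mathbb E\chi_j^2\le d=o(\sqrt{Nd})$. Also, $\langle u_j,\hat u_j\rangle$ is nonnegative and independent of $\chi_j$. Summing over $j$ and applying Fatou's lemma to (10) proves the claim. ∎

*Proof of Theorem 1.* Let $Z=\sup_{S_\theta}D$. By (7), Proposition 9 and Lemma 6(b), $\mathbb EZ/\sqrt{Nd}\to\bar\kappa(\theta_\infty)$.

For a supremum of sums of $n$ i.i.d. centered variables bounded by $B$, each of variance at most $\sigma^2$, one has $\operatorname{Var}Z\le n\sigma^2+2B\,\mathbb EZ$ [BLM13, Theorem 11.10]. Here this gives $\operatorname{Var}Z=O(N)=o(Nd)$. ∎

*Proof of Theorem 4(a).* By Lemma 6(b), continuity and compactness, there is a finite set of partitions with
$$\max_{\mathbf t}\mathsf S(\mathbf t;\zeta_\theta)\ge\bar\kappa(\theta)-\varepsilon^2\qquad\text{for all }\theta\in[0,\pi/2].$$
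By (7) and Proposition 9, the nonnegative variable $Z-D(w_{\rm out})$ has mean at most $2\varepsilon^2\sqrt{Nd}$ for large $n$. Conclude by Markov's inequality and (1). ∎

## 7 Training and test errors: Proof of Corollary 2 and Theorems 3 and 4(b)

### 7.1 Proof of Corollary 2 and Theorem 4(b)

For random labels, $D(w)=n(1-2\hat L(w))+O_P(\sqrt n)$ uniformly in $w$. Theorem 1 with $\theta=\pi/2$ gives the lower bound in (a).

The vectors $y_ix_i$ are standard Gaussian, and almost surely every hyperplane contains at most $d$ of them. So, up to $O(d/n)$, the quantity in (a) has the law of the supremum in (b) restricted to $b=0$. It remains to prove the upper bound in (b).

We use the following standard bound [GG01]. For a class of sets of VC dimension $V$, each of probability at most $\rho\le1$,
$$\mathbb E\sup_E\Big|\sum_i\big(\mathbf 1_E(x_i)-\mathbb P(x_1\in E)\big)\Big|\le C\sqrt{nV\rho\log(e/\rho)}+CV\log(e/\rho).$$
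Symmetric differences of two halfspaces have VC dimension $O(d)$. We may therefore restrict $w$ to a $\rho$-net and $\Phi(b)$ to a finite grid of mesh $\rho$. The error is negligible on the scale $\sqrt{nd}$ as $\rho\to0$.

For fixed $b$, the process $\operatorname{sgn}(\langle w,x\rangle-b)$ has covariance $\xi_b(\langle w,w'\rangle)$. By the Hermite expansion, $\xi_b$ is a mixture. Differentiating the bivariate Gaussian distribution function in the correlation gives
$$\xi_b'(t)=\frac{2\,e^{-b^2/(1+t)}}{\pi\sqrt{1-t^2}}\le\xi'(t).$$
Apply Proposition 8 with $s=\pi/2$, $\zeta=\frac2\pi\xi_b$ and $\Gamma=\Gamma_{\pi/2}$. Since $\mathsf P$ is monotone in $\zeta'$, the centered sum and its negative both have expected maximum at most $(\kappa_*+o(1))\sqrt{nd}$ on the net.

By bounded differences, these finitely many maxima fluctuate by $O_P(\sqrt n)$. Passing from signs to indicators divides by two, which proves the corollary.

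For random labels, any deterministic unit vector can serve as $w_*$. We have just shown that $\min_{S_{\pi/2}}\hat L=\min_w\hat L+o_P(\sqrt{d/n})$. Theorem 4(b) thus follows from Theorem 4(a). ∎

### 7.2 Proof of Theorem 3

Polar coordinates in the plane of $w$ and $w_*$ give
$$\mathcal E(\theta)=\frac h\pi\int_0^\theta\mathbb E\,\eta(R\sin u)\,du,\qquad0\le\theta\le\pi.$$
Assumption 2 implies $\theta_n\to0$ and $n\theta_n/d\asymp(h\theta_n^\gamma)^{-2}\to\infty$. Since $|\eta(t)|\le C|t|^\gamma$, dominated convergence shows that $\mathcal E(s\theta_n)/\Delta_n\to s^{1+\gamma}$, locally uniformly in $s\ge0$. The definitions also give
$$\kappa_0\sqrt{n\theta_nd}=4(1+\gamma)\,n\Delta_n.\tag{11}$$

Fix $T>1$. Apply Theorem 1 at finitely many angles $s\theta_n$, and use Lemma 7 to interpolate between them. By (1) and (11),
$$\sup_{0\le s\le T}\left|\frac{\hat L(w_*)-\min_{S_{s\theta_n}}\hat L}{\Delta_n}-\Big(2(1+\gamma)\sqrt s-s^{1+\gamma}\Big)\right|\to0\quad\text{in probability}.\tag{12}$$
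The limiting function has a unique maximum, at $s=1$, with value $1+2\gamma$.

It remains to exclude larger angles. The function $\mathcal E$ is nondecreasing on $[0,\pi]$ and convex on $[0,\pi/2]$. Hence $\mathcal E(\theta)\ge\frac{\theta}{2\theta_n}\mathcal E(\theta_n)$ for $\theta\in[\theta_n,\pi]$.

Suppose some $w$ with angle in $(2^jT\theta_n,2^{j+1}T\theta_n]$ has $\hat L(w)\le\hat L(w_*)$. Then $D(w)\ge c\,2^jT\,n\Delta_n$. By Lemma 7, (11) and Markov's inequality, this has probability at most $C(2^jT)^{-1/2}$. The sum over $j\ge0$ is at most $CT^{-1/2}$. Letting $T\to\infty$, all three claims follow from (12). ∎

## 8 Estimated center: Proof of Theorem 4(c)

Choose $\theta$ in the grid with $\theta/\theta_n\to1$, which is possible because $n\theta_n\to\infty$. Let $N=n\theta$ and $\mathcal B=\{m:\|m-(\cot\theta)w_*\|\le2\}$. The next lemma is proved in Appendix A.2.

**Lemma 10.** *Fix $j<J$ and let $u(m)=y\odot\Psi_j'(Xm)$. Let $m,m'\in\mathcal B$ be data-dependent, with $\|m-m'\|=o_P(1)$. Then*
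$$\|u(m)-u(m')\|=o_P(\sqrt N),\qquad\|X^{\mathsf T}(u(m)-u(m'))\|=o_P(\sqrt{Nd}),\qquad\|X^{\mathsf T}u(m)\|=O_P(\sqrt{Nd}).$$

The vector $X^{\mathsf T}y/n$ has mean $h\,\mathbb E[G\eta(G)]\,w_*$, where $\mathbb E[G\eta(G)]>0$. Its mean squared deviation is at most $d/n$. Since $\gamma>1/2$,
$$\|w_0-w_*\|=O_P\Big(\sqrt{\tfrac d{nh^2}}\Big)=O_P(\theta^{1/2+\gamma})=o_P(\theta).$$

Fix a partition, and compare the run of (3) centered at $w_*$ with the run centered at $w_0$. We mark the latter by primes. We have $\|m_0-m_0'\|=o_P(1)$. Suppose inductively that $m_l-m_l'$ and $e_l-e_l'$ have norm $o_P(1)$ for all $l\le j$. These iterates lie in $\mathcal B$ with probability tending to one.

By Lemma 10 and (9), the Gram matrices of $(u_l/\sqrt N)_{l\le j}$ and $(u_l'/\sqrt N)_{l\le j}$ have the same positive definite limit. So the Gram–Schmidt coefficients in the two runs have the same limits.

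By Lemma 10 again, $X^{\mathsf T}\hat u_j/\sqrt d$ and $X^{\mathsf T}\hat u_j'/\sqrt d$ are bounded in probability and differ by $o_P(1)$. The residual normalized in defining $e_{j+1}$ has length $\chi_j/\sqrt d\to1$. Thus $\|e_{j+1}-e_{j+1}'\|=o_P(1)$, which completes the induction.

The two outputs are therefore at distance $o_P(\theta)$. By Lemma 7, (1) and (11), their training errors differ by $o_P(\Delta_n)$. By (12) and Theorem 3, $\min_{S_\theta}\hat L=\min_w\hat L+o_P(\Delta_n)$.

Finally, (11) shows that $\sqrt{\theta d/n}/\Delta_n$ converges to $4(1+\gamma)/\kappa_0$. The claim follows from Theorem 4(a), applied with a smaller $\varepsilon$ chosen according to an upper bound on $\gamma$. ∎

## Appendix A. Auxiliary estimates

### A.1 Proof of Lemma 7

Let $r_j=2^{-j}r$ for $0\le j\le k$, where $k$ is chosen so that $d/(2n)<r_k\le d/n$. Let $\mathcal N_j\subset B_\theta$ be an $r_j$-net with $\log|\mathcal N_j|\le\ell_j:=d\log(3\theta/r_j)$.

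For fixed $w,w'$, the increment $D(w)-D(w')$ is a sum of i.i.d. centered variables bounded by $4$, each of variance at most $C\|w-w'\|$. Chain through the nets and apply Bernstein's maximal inequality at each level. The total is at most
$$C\sum_{j=0}^k\big(\sqrt{nr_j\ell_j}+\ell_j\big),$$
which is bounded by the right side of the lemma.

It remains to control $D(w)-D(v)$ for $v\in\mathcal N_k$ and $\|w-v\|\le r_k$. The centering contributes at most $Cnr_k\le Cd$. So it suffices to count the samples on which $w$ and $v$ disagree.

The vector $w$ is a positive multiple of $v+2r_kz$ for some $z\perp v$ with $\|z\|\le1$. Put $a_i=\min\{1,4r_k^2/\langle v,x_i\rangle^2\}$, so that $\mathbb Ea_i\le Cr_k$. A disagreement at $x_i$ forces $a_i(1+\langle z,x_i\rangle^2)\ge1$.

Let $\mathcal M_v$ be a $1/4$-net of the unit sphere of $v^\perp$, of size at most $9^d$. By the net bound for quadratic forms, the number of disagreements is at most
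$$2\max_{z\in\mathcal M_v}\sum_ia_i\big(1+\langle z,x_i\rangle^2\big).$$
The variable $a_i\in[0,1]$ is independent of $\langle z,x_i\rangle$. By convexity,
$$\mathbb E\exp\big\{a_i(1+\langle z,x_i\rangle^2)/4\big\}\le1+C\,\mathbb Ea_i\le e^{Cr_k}.$$
The expected maximum of the count over $v\in\mathcal N_k$ is therefore at most $C(\ell_k+d+nr_k)\le C\ell_k$.

The last assertion of the lemma is the case $r=\theta$, $w'=w_*$. ∎

### A.2 Proof of Lemma 10

Write $\varphi=\Psi_j'$, so that $|\varphi(s)|+|\varphi'(s)|\le Ce^{-cs^2}$. For $m\in\mathcal B$ we have $\|m\|\asymp1/\theta$, hence $\mathbb Ee^{-c\langle m,x\rangle^2}\le C\theta$.

Decompose $x$ into its component along $m$ and the independent orthogonal part. For vectors $v,v'$ of norm at most one and integers $p\ge1$, this gives
$$\mathbb E\Big[\Big(e^{-c\langle m,x\rangle^2}(1+|\langle v,x\rangle|)(1+|\langle v',x\rangle|)\Big)^p\Big]\le C^p\,p!\,\theta.\tag{13}$$

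For $m,m'\in\mathcal B$ and $\|v\|\le1$, consider
$$Y(m,v)=\langle v,X^{\mathsf T}u(m)\rangle,\qquad Q(m,m')=\langle u(m),u(m')\rangle.$$
Both are indexed by convex sets of bounded diameter in $\mathbb R^{2d}$. Integrate derivatives along segments and use (13). An increment over distance $\rho$ then satisfies Bernstein's moment condition with variance $CN\rho^2$ and scale $C\rho$.

By dyadic chaining, the centered versions of $Y$ and $Q$ have expected modulus of continuity at most
$$C\rho\log(e/\rho)\big(\sqrt{Nd}+d\big)\le C\sqrt{\rho Nd},\qquad\rho\le1.$$

By (13), $\mathbb EQ$ is $CN$-Lipschitz. For $\mathbb EY$, we use
$$|\eta_n(\langle w_*,x\rangle)|\le Ch\,\theta^\gamma\big(|\langle m,x\rangle|+|\langle m-(\cot\theta)w_*,x\rangle|\big)^\gamma.$$
The same decomposition of $x$ shows that $\mathbb EY$ is Lipschitz with constant $Cnh\theta^{1+\gamma}$. By (11), this is $O(\sqrt{Nd})$.

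The first claim now follows from $\|u(m)-u(m')\|^2=Q(m,m)-2Q(m,m')+Q(m',m')$. The other two follow by taking the supremum over $v$ and noting that $Y(m,0)=0$. ∎

## References

- [AMS21] A. El Alaoui, A. Montanari, M. Sellke. Optimization of mean-field spin glasses. *Ann. Probab.*, 2021.
- [BKN18] P. Bickel, G. Kur, B. Nadler. Projection pursuit in high dimensions. *PNAS*, 2018.
- [BL13] M.-F. Balcan, P. Long. Active and passive learning of linear separators under log-concave distributions. *COLT*, 2013.
- [BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- [Bol14] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
- [Cha05] S. Chatterjee. A simple invariance theorem. arXiv:math/0508213.
- [CS17] W.-K. Chen, A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Comm. Math. Phys.*, 2017.
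- [DMS17] A. Dembo, A. Montanari, S. Sen. Extremal cuts of sparse random graphs. *Ann. Probab.*, 2017.
- [FS07] Y. Fyodorov, H.-J. Sommers. Classical particle in a box with random potential. *Nucl. Phys. B*, 2007.
- [GD88] E. Gardner, B. Derrida. Optimal storage properties of neural network models. *J. Phys. A*, 1988.
- [GG01] E. Giné, A. Guillou. On consistency of kernel density estimators for randomly censored data. *Ann. Inst. H. Poincaré*, 2001.
- [GR00] G. Györgyi, P. Reimann. Beyond storage capacity in a single model neuron: continuous replica symmetry breaking. *J. Stat. Phys.*, 2000.
- [HS23] B. Huang, M. Sellke. A constructive proof of the spherical Parisi formula. arXiv:2311.15495.
- [HSS26] B. Huang, M. Sellke, N. Sun. Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416.
- [JP78] D. Johnson, F. Preparata. The densest hemisphere problem. *Theoret. Comput. Sci.*, 1978.
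- [KP90] J. Kim, D. Pollard. Cube root asymptotics. *Ann. Statist.*, 1990.
- [Man75] C. Manski. Maximum score estimation of the stochastic utility model of choice. *J. Econometrics*, 1975.
- [MBR21] D. Mukherjee, M. Banerjee, Y. Ritov. Optimal linear discriminators for the discrete choice model in growing dimensions. *Ann. Statist.*, 2021.
- [MEZ93] P. Majer, A. Engel, A. Zippelius. Perceptrons above saturation. *J. Phys. A*, 1993.
- [MN06] P. Massart, É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.*, 2006.
- [Mon21] A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. *SIAM J. Comput.*, 2021.
- [MZ26] A. Montanari, K. Zhou. Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model. arXiv:2606.28573.
- [Sel24] M. Sellke. Optimizing mean field spin glasses with external field. *Electron. J. Probab.*, 2024.
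- [Sub21] E. Subag. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.*, 2021.
- [UK96] T. Uezu, Y. Kabashima. Learning from stochastic rules by a spherical perceptron. *J. Phys. A*, 1996.
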